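# Two-Way Channel Sounding with a Degraded Eavesdropper: Exact Secret Key Capacities via Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret key generation when both legitimate parties excite a finite-alphabet memoryless channel and may talk in public, without rate limit, between channel uses. The eavesdropper sees a degraded version of one party's input and output. Source emulation with independent sounding signals gives an inner bound on the capacity. The same rate expression with dependent signals gives an outer bound, analogous to Shannon's for two-way channels. We show that the outer bound is the capacity of every finite-state reciprocal fading channel with strictly positive noise, an informative forward link and sufficiently many subcarriers that fade together. Here the eavesdropper may hear separate noisy copies of what one party sends and receives. The outer bound is also the capacity on open sets of degraded channels where the two bounds differ. For every degraded channel with strictly positive transition probabilities, source emulation is optimal if and only if the two bounds coincide.

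The coding scheme is cryptographic, although both parties are honest. They extract oblivious transfer from the channel noise and use it to sample dependent sounding signals, each party learning only its own. Neither step costs any key rate. We also give channels, with some zero transition probabilities, on which adaptive sounding is exponentially better than every open-loop protocol.

## I. Introduction

Two parties who observe correlated randomness can distill a secret key by public discussion [1], [2]. In a wireless system they must first create that randomness, by sounding the medium between them. Chou, Tan and Draper [3] solved the case in which one party sounds the channel and also observes an output. Against a degraded eavesdropper, source emulation is optimal, and the capacity is the sum of a wiretap term and a term due to the randomness of the channel. They presented their model as a step toward two-way sounding, where the key would come from two wiretap codes together with conditional randomness.

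This paper takes up the two-way problem. The rate that they anticipated is obtained when the parties sound independently. But a channel may reward dependent signals: a fading gain, for example, is measured at both ends only when both ends transmit. Coordinating through a common random variable does not collect this reward, because it amounts to time sharing among independent signals. What is needed is a dependent pair of signals of which each party knows only its own member. Producing such a pair is the problem of *secure two-party sampling*. We show that the channel noise lets the parties solve it without losing any key.

### A. Related Work

Source emulation is optimal in the single-input channel models of Csiszár and Narayan [4]. For several inputs, bounds were given for multiaccess models in [5] and for transceiver models by Poostindouz and Safavi-Naini [6]. Tyagi and Watanabe [7] showed that public feedback can raise the key rate of a multiaccess channel. Gohari and Kramer [8] give general upper bounds based on dependence balance. Our upper bound is of this familiar type, and we claim no novelty for it.

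Khisti [9] bounded the key capacity of two-way reciprocal Gaussian block fading, with bounds that meet in the limit of high signal-to-noise ratio and long coherence. His eavesdropper hears both sounding signals and is not covered by our results. Hayashi and Chen [10] separate adaptive from non-adaptive codes for two-way wiretap channels under one-sided secrecy. For ordinary two-way communication, the gap between independent and dependent inputs goes back to Shannon [11], and Dueck [12] showed that the inner bound can be exceeded. Our example in Section V-B is in the spirit of his.

We borrow several tools. Secure computation replaces a correlating mediator in [13], and the cost of secure sampling is studied in [14]. Oblivious transfer (OT) from noise originates in [15] and is obtained at a constant rate in [16]–[18]. The last step of our extraction protocol is a version of the algebraic-geometry constructions of [16], [17]. Its first step resembles the threshold construction of [19], and its second uses the noise sensitivity of the tribes function [20]. Borrowing a resource and repaying it block by block appears, for entanglement, in [21]. To our knowledge, secure sampling has not previously been used to attain a key capacity.

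### B. Main Contributions

All results assume finite alphabets and a degraded eavesdropper. Let $C_{\rm ind}$ and $C_{\rm dep}$ be the single-letter bounds with independent and dependent inputs.

1. The capacity equals $C_{\rm dep}$ for each reciprocal fading channel of Definition 3, once the number of subcarriers is large enough (Theorem 6). For a two-way version of the on-off channel of [3], without Eve's output, it then strictly exceeds $C_{\rm ind}$ (Proposition 9).
2. Any degraded channel attains $C_{\rm dep}$ when accompanied by enough samples of a strictly positive, dependent, degraded source. This persists under small degraded perturbations (Theorem 7).
3. For strictly positive channels, the capacity exceeds $C_{\rm ind}$ whenever $C_{\rm dep}$ does (Theorem 8).
4. There are channels with capacity at least $k-\log k-1$ on which open-loop sounding yields at most $4\log k+5$ (Proposition 10).

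Exact results require two tools that go beyond the usual ones. The first is a secure sampler whose OT cost stays bounded as its error vanishes, for arbitrary real probabilities. The second is an OT protocol whose messages tell Alice asymptotically nothing about what Eve has seen.

We do not determine the capacity of every degraded channel, and Section V-C shows that it can be below $C_{\rm dep}$. The thresholds in Theorems 6 and 7 are large and are not optimized.

### C. Paper Organization

Section II defines the model and Section III gives the basic bounds. Section IV states the coding theorem and its consequences, and Section V treats three examples. Sections VI and VII contain the remaining proofs.

### D. Notation

Logarithms are to base 2 and $h(\cdot)$ is the binary entropy. Distances between laws are in total variation. If two laws are within $\epsilon$, the corresponding values of $H(F|F')$ differ by at most $2\epsilon\log|\mathcal F|+2$, whatever the alphabet of $F'$. So an $o(1)$ change of law changes by $o(n)$ any conditional mutual information in which one of the two arguments has $O(n)$ bits. We use this without further comment.

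## II. Problem Setup

### A. The Secret Key Generation Protocol

A two-way channel is a conditional pmf $W(x,y,z|s,t)$. Alice supplies $s$ and receives $x$, Bob supplies $t$ and receives $y$, and Eve receives $z$. A party's *view* is everything that it has drawn or received so far. Alice and Bob have independent private randomness. A protocol of length $n$ has three components.

1. *Channel excitation.* At time $i$, Alice and Bob choose $S_i$ and $T_i$ as functions of their views.
2. *Public discussion.* Before each channel use and after the last, they exchange finitely many messages. Eve sees the transcript $\Phi$.
3. *Key generation.* They compute $K_{\rm A},K_{\rm B}\in\mathcal K$ from their final views.

The protocol is *open-loop* if, as in [3], the inputs depend only on the private randomness.

### B. Definitions

**Definition 1 (Secret Key Capacity).** A sequence of protocols achieves the rate $\liminf\frac1n\log|\mathcal K|$ if $(K_{\rm A},K_{\rm B},Z^n,\Phi)$ is within $o(1)$ of a law in which the keys are equal, uniform and independent of $(Z^n,\Phi)$. The supremum of such rates is $C_{\rm SK}$.

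**Definition 2 (Degraded and Noisy Channels).** The channel is *degraded* if $W=W(x,y|s,t)W(z|t,y)$. It is *noisy* if, in addition, both factors are strictly positive. A constant $Z$ is allowed.

**Definition 3 (Reciprocal Fading).** The inputs are vectors with $L$ coordinates, called subcarriers. At each channel use a fresh state $G\sim\pi$ is drawn from a finite set and revealed to nobody. Given $G$ and the inputs, the outputs are generated with independent noises as
$$X_l\sim w_{\rm A}(\cdot|T_l,G),\qquad Y_l\sim w_{\rm B}(\cdot|S_l,G),$$
$$Z'_l\sim w'(\cdot|T_l),\qquad Z''_l\sim w''(\cdot|Y_l),$$
for $l=1,\dots,L$. Eve receives $Z=(Z',Z'')$, and either part may be constant. The pmf $\pi$ and the four kernels are strictly positive and do not depend on $L$. We assume that $w_{\rm B}(\cdot|s,g)$ depends on $s$ for some $g$.

The $L$ subcarriers form one channel use, so there is no adaptation among them. The channel is noisy and degraded.

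## III. Basic Capacity Results

Write $A=(S,X)$ and $B=(T,Y)$. An input law $p(s,t)$ induces a source $(A,B,Z)$. Define
$$R(p)=I(A;B|Z)-I(S;T).\tag{1}$$
Expanding the entropies gives
$$R(p)=H(X,Z|S)+H(Y,Z|T)-H(X,Y,Z|S,T)-H(Z).\tag{2}$$
For a degraded channel $I(A;B|Z)=I(A;B)-I(A;Z)$, and so
$$R(p)=I(S;Y|T)+I(T;X|S)+I(X;Y|S,T)-I(A;Z).\tag{3}$$
These terms are the two directions of transmission, the conditional randomness and the leakage. Let
$$C_{\rm ind}=\max_{p(s)p(t)}R(p),\qquad C_{\rm dep}=\max_{p(s,t)}R(p).$$

**Proposition 1 (Inner and Outer Bounds).** *For a degraded channel, $C_{\rm ind}\le C_{\rm SK}\le C_{\rm dep}$.*

If Bob has only one input symbol, the bounds coincide and give the degraded capacity of [3]. The next result shows what it takes to reach the outer bound in general.

**Proposition 2 (Secure Sampling Is Necessary).** *Let $Z$ be constant. Suppose that for each $s$ the vectors $(W(x|s,t))_x$, $t\in\mathcal T$, are linearly independent, and likewise with the parties exchanged. Let $U_i,V_i$ be the views of Alice and Bob just before use $i$, and let $p_i$ be the law of $(S_i,T_i)$. Any sequence of protocols achieving $C_{\rm dep}$ satisfies*
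$$\frac1n\sum_i\big[C_{\rm dep}-R(p_i)+I(U_i;T_i|S_i)+I(V_i;S_i|T_i)\big]\to0 .$$

Thus the inputs must follow a nearly optimal joint law, and each party must know almost nothing about the other's input beyond what its own input implies.

## IV. Capacity Theorems

### A. Basic Definitions

An *OT pair* consists of $(m_0,m_1)$ for Alice and $(c,m_c)$ for Bob, where $m_0,m_1,c$ are independent uniform bits. In this section a *private protocol* is one whose messages are hidden from Eve. Lemma 11 removes this fiction.

**Definition 4 (Width).** A law $p(s,t)$ has *width* at most $N$ if there are functions $\bar S$ of $S$ and $\bar T$ of $T$ such that $(\bar S,\bar T)$ takes at most $N$ values and $p(s,t)=p(\bar s,\bar t)\,p(s|\bar s)\,p(t|\bar t)$.

**Definition 5 (Yield).** A source $(A,B,Z)$ has *yield* $\theta$ if there are private protocols on $n$ samples, with final views $U,V$ and outputs $O_{\rm A},O_{\rm B}$, such that the outputs are within $o(1)$ of $\lfloor\theta n\rfloor$ independent OT pairs and
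$$I(U,Z^n;O_{\rm B}|O_{\rm A}),\qquad I(V;O_{\rm A}|O_{\rm B}),\qquad I(U;Z^n|A^n)\tag{4}$$
are all $o(n)$. The yield of an input law is that of the source it induces.

The first two conditions in (4) are the usual privacy requirements, with Eve on Alice's side. The third is special to key agreement. Without it, Bob's messages would use up more key than they return.

**Definition 6 (Frame).** Fix a positive pmf $\pi$ on a finite set and a number $\eta\in(0,1]$. Fix strictly positive channels $\Gamma_g(b|o)$, $o\in\{0,1\}$, with $\Gamma_g(\cdot|0)\neq\Gamma_g(\cdot|1)$ for some $g$. A *$k$-frame* consists of:

- a state $G\sim\pi$;
- independent uniform bits $o_1,\dots,o_k$, independent of $G$ and held by Alice;
- conditionally independent pairs with laws $\Gamma_G(\cdot|o_i)\times\Gamma_G(\cdot|1-o_i)$, held by Bob.

Eve sees each pair independently with probability $1-\eta$. All three parties may also hold side data that is independent of these variables given $G$.

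A source *contains a $k$-frame with defect $\delta$* if, after one message from Alice, the law of the data is a mixture with weights $1-\delta$ and $\delta$ whose first component is a $k$-frame. In that component, $Z$ must be obtainable by independent randomization from the side data and what Eve sees in the frame. The second component is arbitrary.

### B. The Inner Bound

**Lemma 3 (Secure Sampling).** *There is an absolute constant $c_*$ with the following property. Let $\kappa(N)=c_*\log^3(2N)$, and let $p$ have width at most $N$. For all large $n$ there is a private protocol that consumes at most $\kappa(N)n$ OT pairs and produces $(S^n,T^n)$ within $o(1)$ of $p^n$. Its views satisfy*
$$I(U;T^n|S^n)+I(V;S^n|T^n)=o(n).$$

**Theorem 4 (Self-Sustaining Sounding).** *Let $W$ be degraded. Assume that $C_{\rm ind}>0$ and that some product law has positive yield. If $p$ has width at most $N$ and yield $\kappa(N)$, then $C_{\rm SK}\ge R(p)$.*

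In the scheme behind Theorem 4, each block of sounding produces the OT pairs from which the next block's inputs are sampled. The following lemma supplies the yield.

**Lemma 5 (Extraction).** *There are positive constants $k_0,\delta_0,\theta_0$, depending only on $(\pi,\Gamma,\eta)$, such that every source containing a $k$-frame with $k\ge k_0$ and defect at most $\delta_0$ has yield $\theta_0k$.*

### C. Exact Capacities

**Theorem 6 (Reciprocal Fading).** *For every model in Definition 3 there is an $L_0$ such that, for all $L\ge L_0$,*
$$C_{\rm SK}=\max_{p(s,t)}\big[I(S,X;T,Y|Z)-I(S;T)\big].$$
*The maximum is attained by drawing the types of $S$ and $T$ jointly, and then drawing $S$ and $T$ independently and uniformly from their type classes.*

For such a law the OT cost grows as $\log^3L$, whereas the yield grows linearly in $L$.

Call a source *noisy* if it has the form $P(a,b)P(z|b)$ with both factors strictly positive. Let $W\times P^d$ be the channel that delivers $d$ independent samples of $P$ with each use of $W$.

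**Theorem 7 (Open Sets of Channels).** *Let $W$ be degraded, and let $P$ be a noisy source with $I_P(A;B)>0$. For every sufficiently large $d$, all degraded channels in some neighborhood of $W\times P^d$, on the same alphabets, satisfy $C_{\rm SK}=C_{\rm dep}$. In particular,*
$$C_{\rm SK}(W\times P^d)=C_{\rm dep}(W)+d\,I_P(A;B|Z).$$
*If $C_{\rm ind}(W)<C_{\rm dep}(W)$, the neighborhood can be chosen so that $C_{\rm ind}<C_{\rm SK}$ throughout.*

### D. When Source Emulation Is Optimal

**Theorem 8 (Optimality of Independent Sounding).** *For every noisy degraded channel there is a $\lambda>0$ such that*
$$C_{\rm SK}\ge C_{\rm ind}+\lambda\,(C_{\rm dep}-C_{\rm ind}).$$
*Hence $C_{\rm SK}=C_{\rm ind}$ if and only if $C_{\rm ind}=C_{\rm dep}$.*

So, for noisy degraded channels, comparing two single-letter quantities decides whether the two-way scheme anticipated in [3] is optimal.

## V. Examples

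### A. The Binary On-Off Channel

Let $Z$ be constant, and let
$$X_l=GT_l\oplus N_l,\qquad Y_l=GS_l\oplus N'_l,\qquad l=1,\dots,L.$$
Here $G\sim{\rm Bern}(\rho)$ with $0<\rho<1$, and the noises are i.i.d. ${\rm Bern}(\delta)$ with $0<\delta<1/2$.

**Proposition 9.** *For all large $L$, $C_{\rm SK}=C_{\rm dep}>C_{\rm ind}$.*

*Proof.* Equality is Theorem 6. Suppose that a product law maximizes $R$. With $Z$ constant, $R$ is concave by (2), so we may take both factors to be permutation invariant.

Let $h_m$ be the entropy of $m$ noisy copies of $G$. It is strictly concave in $m$, because finitely many copies never determine $G$. For inputs of Hamming weights $k$ and $l$,
$$H(X,Y|s,t)=h_{k+l}+(2L-k-l)h(\delta).$$
Suppose that $S$ has two possible weights $k<k'$ and $T$ has two possible weights $l<l'$. Move mass $\epsilon$ from each of $(k,l'),(k',l)$ to $(k,l),(k',l')$. The marginals are unchanged, so $H(X|S)$ and $H(Y|T)$ change by $O(\epsilon^2)$. Strict concavity makes $H(X,Y|S,T)$ fall linearly in $\epsilon$, contradicting optimality. So one input, say $S$, has constant weight $k$.

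For product laws $R=I(S;Y)+I(T;X)+I(X;Y|S,T)$, and the last term lies in $[0,1]$. Comparison with a uniform $S$ gives
$$\rho L(1-h(\delta))-2\le I(S;Y)\le\rho L\Big[h\big(\delta+(1-2\delta)\tfrac kL\big)-h(\delta)\Big].$$
Hence $k/L\to1/2$. Moving a little mass to the all-ones input cannot help, so
$$D(W_{Y|\mathbf 1}\|p_Y)\le I(S;Y)+1\le\rho L(1-h(\delta))+1 .$$

Now put $\mu=(1-\delta)/\delta$, and let $|Y|$ be the weight of $Y$. The moment generating factors $1-\delta+\delta\mu$ and $\delta+(1-\delta)\mu$ are unequal and have mean $1/(2\delta)$. As $k/L\to1/2$, it follows that $\mathsf E\,\mu^{|Y|}\le(2\delta)^{-L}2^{-cL}$ for some $c>0$. The variational formula for divergence gives
$$D\big({\rm Bern}(1-\delta)^L\|p_Y\big)\ge L(1-h(\delta)+c).$$
Therefore $D(W_{Y|\mathbf 1}\|p_Y)\ge\rho L(1-h(\delta)+c)-1$, a contradiction for large $L$. ∎

The gain here is at most one bit per use. The next example shows that adaptive sounding can account for nearly all of the capacity.

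### B. An Exponential Gap

**Proposition 10.** *For all large $k$ there is a degraded channel with input alphabets $\{0,1\}^k$ and $C_{\rm SK}\ge k-\log k-1$, on which open-loop protocols achieve at most $4\log k+5$.*

*Proof.* Let $K=k^3$. Form $\Omega\subset\{0,1\}^k\times\{0,1\}^k$ by including each pair independently with probability $1/k$. By the Chernoff and union bounds, we can fix $\Omega$ so that $|\Omega|\ge2^{2k}/(2k)$ and every $K\times K$ rectangle contains at most $2K^2/k$ of its points.

On input $(s,t)$, the channel sets $Z=s\oplus t$ if $(s,t)\in\Omega$, and $Z=(s,t)$ otherwise. It draws a fresh uniform $(S',T')\in\Omega$ and outputs $X=(S',Z)$ and $Y=(T',Z)$.

Let the parties use each $(S',T')$ as the next input. Bob then recovers $S=T\oplus Z$. Privacy amplification gives the rate $H(S|Z)\ge\log|\Omega|-k\ge k-\log k-1$.

For an open-loop protocol, the argument of Section VI-A bounds the rate by $I(S';T')+\frac1n\sum_iH(S_i|Z_i)$. The first term is at most $\log k+1$.

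For the second, note that $S_i$ and $T_i$ are independent. Call a value *heavy* if its probability exceeds $1/K$. The light part of each marginal is dominated by a mixture of uniform laws on $K$-sets. So the event that both values are light and the pair lies in $\Omega$ has probability at most $2/k$. Outside this event, $S_i$ is determined by $Z_i$ alone, or by $Z_i$ and one heavy value. Naming the case takes two bits, so $H(S_i|Z_i)\le2+\log K+(2/k)k$. ∎

### C. A Channel That Hides Nothing

Let the inputs be bits and let $Z$ be constant. Each party receives the other's input. If $s=t$, both also receive a fresh common random bit. Then
$$R(p)=H(S|T)+H(T|S)+\mathsf P(S=T).$$
Pinsker's inequality gives $C_{\rm ind}=5/2$, while symmetric dependent inputs give $C_{\rm dep}\ge2\log(1+\sqrt2)>2.54$.

In any protocol, the views are conditionally independent given the past inputs, outputs and messages, all of which both parties know. Each increment (5) below is therefore an average of values of $R$ at product laws, and $C_{\rm SK}=5/2$. So positivity cannot simply be dropped from Theorem 8. By Theorem 7, enough samples of a noisy dependent source raise this channel's contribution from $C_{\rm ind}$ to $C_{\rm dep}$.

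## VI. Proofs of Results in Section III

### A. Proof of Proposition 1

Independent i.i.d. inputs create an i.i.d. source. One-way distillation achieves $I(A;B)-I(A;Z)=R(p)$ from it [1], [22, Ch. 17].

For the converse, let $U,V,E$ be the current views of Alice, Bob and Eve, and track $I(U;V|E)$. It starts at zero, and neither private draws nor public messages increase it. At the end it is at least $(1-o(1))\log|\mathcal K|-O(1)$. By the chain rule and memorylessness, a channel use changes it by
$$H(X,Z|U,E)+H(Y,Z|V,E)-H(X,Y,Z|S,T)-H(Z|E).\tag{5}$$
Replacing $U$ by $S$ and $V$ by $T$ can only increase (5). By (2), the result is the average over $e$ of $R(p_{ST|E=e})$, which is at most $C_{\rm dep}$. ∎

### B. Proof of Proposition 2

Here $E$ is part of both views, so (5) equals
$$R(p_i)-I(U_i;X_i|S_i)-I(V_i;Y_i|T_i).$$
The averages of $C_{\rm dep}-R(p_i)$ and of the two informations must therefore vanish. By Pinsker's inequality, the law of $X_i$ given $U_i$ is on average close to its law given $S_i$. Linear independence transfers this closeness to the laws of $T_i$. Hence the average of $I(U_i;T_i|S_i)$ vanishes. The same argument applies to Bob. ∎

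## VII. Proofs of Results in Section IV

### A. Proof of Theorem 4

We first show that private discussion pays for itself. Boldface denotes a block of symbols.

**Lemma 11.** *Let $W$ be degraded with $C_{\rm ind}>0$. Consider a private protocol whose $n$ channel uses come in blocks, with no adaptation inside a block. Let $U_b,V_b$ be the views just before block $b$, and let $U$ be Alice's final view. Then*
$$nC_{\rm SK}\ge\sum_b\Delta_b-I(U;Z^n),$$
*where* $\Delta_b=H(\mathbf X_b|U_b)+H(\mathbf Y_b|V_b)-H(\mathbf X_b,\mathbf Y_b|\mathbf S_b,\mathbf T_b)$.

*Proof.* Track the mutual information between the two views. A private draw leaves it unchanged, and block $b$ increases it by $\Delta_b$. A message increases it by the conditional entropy of the message given the receiver's view. If $\Lambda$ is the sum of these conditional entropies, the final views satisfy $I(U;V)=\sum_b\Delta_b+\Lambda$.

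Run $k$ independent copies of the protocol in parallel. Compress each batch of $k$ messages by Slepian–Wolf coding, encrypt it with a one-time pad, and send it in public. This uses $k(\Lambda+\epsilon)$ bits of pad. Up to an error that vanishes as $k\to\infty$, the parties obtain $k$ i.i.d. copies of $(U,V,Z^n)$, and the ciphertexts are independent of these. One-way distillation now gives $k[I(U;V)-I(U;Z^n)-\epsilon]$ key bits. The net gain is $k[\sum_b\Delta_b-I(U;Z^n)-2\epsilon]$.

We may assume that this gain is positive. Repeat the procedure $j$ times, taking each pad from the preceding key. The first pad comes from source emulation and costs $O(k)$ channel uses, because $C_{\rm ind}>0$. The errors add over the $j$ repetitions. Let $k\to\infty$, then $j\to\infty$, then $\epsilon\to0$. ∎

**Coding scheme.** Block $0$ uses the product law of positive yield for $mn$ channel uses. The constant $m$ is chosen so that this block yields $\lfloor\kappa(N)n\rfloor$ OT pairs. Each block $b=1,\dots,\ell$ has two stages.

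1. The parties spend the available OT pairs to sample $(\mathbf S_b,\mathbf T_b)$ by Lemma 3.
2. They send these $n$ inputs and extract $\lfloor\kappa(N)n\rfloor$ new pairs from $(\mathbf A_b,\mathbf B_b)$.

Each stage uses only the outputs of the preceding stage and fresh randomness. Fix $\ell$ and let $n\to\infty$. By induction, each $(\mathbf S_b,\mathbf T_b)$ is within $o(1)$ of $p^n$.

**The inputs remain private.** Consider a stage with inputs $(J_{\rm A},J_{\rm B})$ and outputs $(J'_{\rm A},J'_{\rm B})$. Let $F$ be data from this stage that determines $J_{\rm A}$ and $J'_{\rm A}$, and let $F_0$ be any earlier data. Since $F_0-(J_{\rm A},J_{\rm B})-(F,J'_{\rm B})$ is a Markov chain,
$$I(F_0,F;J'_{\rm B}|J'_{\rm A})\le I(F;J'_{\rm B}|J'_{\rm A})+I(F_0;J_{\rm B}|J_{\rm A}).$$
Take $F$ to be Alice's view of the stage, together with $\mathbf Z_b$ in a sounding stage. The first term on the right is $o(n)$ by Lemma 3 or by (4). Induction over the stages, and the same argument for Bob, give
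$$I(U_b,\mathbf Z_{<b};\mathbf T_b|\mathbf S_b)=o(n),\qquad I(V_b;\mathbf S_b|\mathbf T_b)=o(n).\tag{6}$$
It follows that, for $b\ge1$,
$$\Delta_b\ge n\big[H(X|S)+H(Y|T)-H(X,Y|S,T)\big]-o(n).\tag{7}$$
Also $\Delta_0\ge0$, since the inputs of block $0$ are independent.

**The leakage does not grow.** Fix $b\ge1$. Let $U'_b$ be Alice's view of the second stage of block $b$, and let $(O_{\rm A},O_{\rm B})$ be its output. Let $F$ consist of this output and everything generated later. Then $U$ is a function of $(U_b,U'_b,F)$, so
$$\begin{aligned}I(\mathbf Z_b;U,\mathbf Z_{<b}|\mathbf A_b)\le{}&I(\mathbf Z_b;U'_b|\mathbf A_b)+I(\mathbf Z_b;F|U'_b)\\&+I(\mathbf Z_b;U_b,\mathbf Z_{<b}|U'_b,F).\end{aligned}$$
The first term is $o(n)$ by the third condition in (4). The second is at most $I(U'_b,\mathbf Z_b;O_{\rm B}|O_{\rm A})=o(n)$, because $F$ depends on the past only through $(O_{\rm A},O_{\rm B})$. The third is at most the first quantity in (6). Hence
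$$I(U;\mathbf Z_b|\mathbf Z_{<b})\le nI(A;Z)+o(n).\tag{8}$$

Combining Lemma 11 with (3), (7) and (8) gives
$$(\ell+m)\,n\,C_{\rm SK}\ge\ell nR(p)-mn\log|\mathcal Z|-o(n).$$
Let $n\to\infty$ and then $\ell\to\infty$. ∎

### B. Proof of Lemma 3

We use three standard facts.

- With two OT pairs per gate, the parties can evaluate a Boolean circuit on XOR-shared data and on random bits known to neither. They can open chosen wires to one party or to both. Each view can be simulated exactly from the values opened to that party. Later circuits may depend on values opened to both [23, Sec. 7.3], [24].
- There are networks that sort $M$ items with $O(M\log^2M)$ comparators [25].
- A linear threshold function of $m$ bits with real weights can be represented exactly with integer weights of $O(m\log m)$ bits [26]. It therefore has a circuit of size polynomial in $m$.

It suffices to sample $(\bar S^n,\bar T^n)$, since the parties can then draw $S^n$ and $T^n$ locally. Identify the support of $(\bar S,\bar T)$ with $[N]$, reducing $N$ if necessary, and call its law $p$. We start from a rational approximation of $p$. We then correct it by rejection sampling on larger and larger groups, so that high precision is needed only rarely.

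**The base level.** Let $j_0=\lceil c_0\log2N\rceil$, where $c_0$ is a large absolute constant. Let $D_j$ be the power of two in $[j^2,2j^2)$, and put $\epsilon=2^{-j_0}/D_{j_0}$. Round $p/(1+\epsilon)$ up to $O(j_0)$ binary places and assign the remaining mass to any symbol. This gives a pmf $\tilde p$ with $p\le(1+\epsilon)\tilde p$.

A *node of level $j_0$* is a string of $M=2^{j_0}\ge N$ i.i.d. samples from $\tilde p$. To generate one, draw $M$ uniform numbers and sort them together with the $N$ cumulative probabilities of $\tilde p$. One pass along the sorted list labels each number with its symbol and counts the symbols. Then sort back to the original order. This takes $O(Mj_0^3)$ gates.

**Merging.** For a string $v$ put
$$r(v)=\prod_i\frac{p(v_i)}{(1+\epsilon)\tilde p(v_i)}\le1 .$$
Set $w_{j_0}=1$. For $v=(v',v'')$ of length $2^j$, let $a_j(v)$ be
$$\frac{r(v)}{w_{j-1}(v')\,w_{j-1}(v'')}$$
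rounded up to a multiple of $1/D_j$. Put $w_j(v)=a_j(v)w_{j-1}(v')w_{j-1}(v'')$. By induction $r\le w_j$, so $0<a_j\le1$.

To merge two nodes of level $j-1$, toss a coin of bias $a_j(v)$ inside the circuit and open only its outcome. On success, $v$ becomes a node of level $j$. On failure, both nodes are discarded. Given all the opened coins, the surviving nodes of level $j$ are independent, with law proportional to $\tilde p^{\,2^j}(v)\,w_j(v)$.

Let $z_j=\mathsf E[w_j]/\mathsf E[r]\ge1$, with expectations under $\tilde p^{\,2^j}$. Then $z_{j_0}=(1+\epsilon)^M\le1+2/D_{j_0}$. The rounding rule gives
$$z_j\le1+z_{j-1}^2/D_j\le1+2/D_j .$$
This has two consequences. A merge succeeds with probability $z_j/z_{j-1}^2\ge1-4/(j-1)^2$. And the law of a node of level $j$ is pointwise at least $p^{2^j}/z_j$, so it is within $2/j^2$ of $p^{2^j}$.

**Cost.** Each node carries shared counters. They record how often each symbol occurs in it, and how often each possible acceptance probability was used at each level in building it. There are $N+O(j^3)$ counters of $j+1$ bits each.

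The logarithm of $r(v)/(w_{j-1}(v')w_{j-1}(v''))$ is linear in these counters. So $a_j$ is determined by $D_j$ linear threshold functions of their bits. A merge therefore costs at most $(Nj)^{c_1}$ gates, for an absolute constant $c_1$. For large $c_0$, all merges together cost at most
$$\sum_{j>j_0}(Nj)^{c_1}2^{-j}\le1$$
gate per base sample.

**Output.** Choose $J$ with $n/\log n<2^J\le2n/\log n$, and let $K=\lceil n/2^J\rceil$. Start with $n'=2K2^J\le3n$ base samples and merge them level by level, up to level $J$.

The number of failures at level $j$ is dominated by a binomial variable with $n'/2^j$ trials and parameter $4/(j-1)^2$. Each failure loses $2^j$ samples. The lost fraction is thus dominated by a variable with mean at most $1/4$ and variance at most $1/K$. Unpaired nodes lose a further fraction of at most $1/(2K)$. So at least $K$ nodes survive, with probability tending to one.

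The first $K$ survivors are within $2K/J^2=o(1)$ of i.i.d. samples from $p$, and they are independent of the opened coins. Open their first $n$ values of $\bar S$ to Alice and of $\bar T$ to Bob. The simulation property gives the privacy claims. ∎

### C. Proof of Lemma 5

Alice first sends her message for each sample, so that the parties hold $n$ independent frames, a few of them defective. We analyze two adversaries, both of whom are given all states and side data. One is Bob. The other, the *observer*, holds everything known to Alice or Eve. Only Alice speaks in Steps 1–3, and those steps are analyzed for non-defective frames.

Let $e_g$ be the conditional entropy of a bit $o_i$ given Bob's pair, in state $g$. Let $e_*=\min_ge_g<1$. Call $g$ *live* if $e_g=e_*$, and let $\gamma>0$ be the probability of a live state. Fix a power of two $q$ with $q-1\ge200/\gamma$, and let $\mathbb F$ be the field with $q^2$ elements.

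**Step 1: an erasure channel.** To send an element of $\mathbb F$, Alice uses $m$ bits of a frame. She announces a random linear hash of $o^m$ of length $\lceil e_*m\rceil$. She also announces a second, independent hash function with values in $\mathbb F$, and sends the element masked by its value at $o^m$.

Put $\iota_i=-\log P_G(o_i|\text{pair }i)$ and $\Delta=\sum_i\iota_i-e_*m$. Say that the element is *received* if $\Delta<0$. Given the state, the $\iota_i$ are i.i.d., and by symmetry they are independent of $o^m$. In a live state their variance is positive, since their mean is below $1$ while a pair with equal entries gives $\iota_i=1$. So, as $m\to\infty$, reception has probability tending to $1/2$ in live states and to $0$ in the others. In every state, $\mathsf P(|\Delta|<m^{1/4})\to0$.

Bob lists the strings whose posterior probability is at least $2^{-e_*m+m^{1/4}}$ in some state. There are $O(2^{e_*m-m^{1/4}})$ of them. He decodes if exactly one matches the first hash, and declares an erasure otherwise. Up to errors that vanish with $m$, the following hold.

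- If $\Delta\le-m^{1/4}$, he decodes correctly.
- If $\Delta\ge m^{1/4}$, he declares an erasure. In this case the true string has posterior probability at most $2^{-e_*m-m^{1/4}}$, so it is unlikely to be listed. By the leftover hash lemma, his view is also independent of the element.

Let $\Pi$ be the observer's conditional probability of reception. In a live state, the central limit theorem shows that $\Pi$ converges in law to $\Psi(\zeta\sqrt{(1-\eta)/\eta})$. Here $\zeta$ is standard normal and $\Psi$ is its distribution function. This limit lies strictly between $0$ and $1$, so
$$\mathsf E\,\Pi\to\tfrac12,\qquad\mathsf E\,\Pi^2\to\nu<\tfrac12 .$$

**Step 2: hiding the erasures from the observer.** Alice splits an element into $j$ additive shares, and does so independently $j'=\lceil2^j/q^2\rceil$ times. She sends each share by Step 1, using fresh bits of the same frame. The element is received if all the shares of some splitting are received. Otherwise the received shares are independent of it.

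Consider a live state and let $m\to\infty$. The observer's conditional probability of non-reception then has mean $(1-2^{-j})^{j'}$ and second moment $(1-2^{1-j}+\nu^j)^{j'}$. As $j\to\infty$, these tend to $\exp(-1/q^2)$ and $\exp(-2/q^2)$, because $2\nu<1$. So this conditional probability concentrates at $\exp(-1/q^2)$.

**Step 3: one point of a line.** Alice draws uniform $\alpha,\beta\in\mathbb F$. For every $\xi\in\mathbb F$ she sends $\alpha\xi+\beta$ by Step 2. Bob picks $\xi$ uniformly among the points whose values he decoded. If there are none, he picks $\xi$ uniformly in $\mathbb F$ and records an erasure. Call this an *instance*, and put $v=\alpha\xi+\beta$.

Let $m\to\infty$ and then $j\to\infty$. In a live state, the $q^2$ reception events become i.i.d. even given the observer's data. Bob receives at least one value with probability $1-\exp(-1)>0.632$, and at least two with probability at most $1-2\exp(-1)<0.265$. In the other states he receives none. In every state, $\xi$ becomes uniform given the observer's data. When at most one value is received, $\alpha$ becomes uniform given Bob's view and $v$.

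We turn these approximate statements into exact ones. Given random variables $F\in\mathbb F$ and $F'$, one can define on an enlarged space an event of probability
$$q^2\sum_{f'}\min_f\mathsf P(F=f,F'=f')$$
on which $F$ is uniform and independent of $F'$. This probability changes by at most $2q^2$ times any change in the law.

Apply this, in each state, with $F=\xi$ and $F'$ the observer's data for the instance. When the event occurs, call the instance *private*. Apply it also with $F=\alpha$ and $F'$ equal to Bob's view of the instance together with $v$. When that event occurs, call the instance *hidden*.

Put $\delta_0=\gamma/400$. We can fix $j$ and $m$ so that, averaged over the state, an instance is

- not private with probability at most $\delta_0$;
- decoded to a wrong value with probability at most $\delta_0$;
- not hidden with probability at most $0.265\gamma+\delta_0$;
- not erased with probability at least $0.632\gamma-\delta_0$.

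An instance uses a fixed number $k_0$ of bits, so each frame supplies $\lfloor k/k_0\rfloor$ instances. They are independent given the states. Instances from defective frames are counted as wrong, not private and not hidden, and all their data is given to both adversaries.

**Step 4: combining the instances.** For each $i$ there is a function field over $\mathbb F$ with genus at most $q^i$ and at least $q^i(q-1)$ rational places [27]. Use $n_1=q^i(q-1)/2$ instances, with $i$ as large as the supply allows. This is at least a fraction $1/q$ of the supply. Put $u=\gamma n_1/100$, so that the genus is at most $u$.

The frames are independent. So, with probability tending to one, at most $u$ instances are not private, at most $u$ are wrong, at most $28u$ are not hidden, and at least $62u$ are not erased.

Choose distinct rational places $P_1,\dots,P_{n_1}$, $P'_1,\dots,P'_{\lfloor u\rfloor}$ and $P_\infty$. Let $\mathcal L(a)$ be the space of functions whose only pole is at $P_\infty$, of order at most $a$. A nonzero member has at most $a$ zeros. By the Riemann–Roch theorem, a uniform member takes independent uniform values at any $a-2u$ or fewer of the other chosen places. Put $a_1=\lceil5u\rceil$ and $a_2=\lceil32u\rceil$. The parties proceed as follows.

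1. Bob draws uniform bits $c_1,\dots,c_{\lfloor u\rfloor}$. He draws $\varphi$ uniformly from $\mathcal L(a_1)$ subject to $\varphi(P'_l)=c_l$ for all $l$. He sends $d_i=\varphi(P_i)-\xi_i$.
2. Alice draws uniform $\psi\in\mathcal L(a_2)$ and $\chi\in\mathcal L(a_1+a_2)$. She sends $d'_i=\psi(P_i)-\alpha_i$ and $d''_i=\chi(P_i)+\alpha_id_i-\beta_i$.
3. With $\omega=\chi+\psi\varphi\in\mathcal L(a_1+a_2)$, these messages satisfy
$$v_i+d''_i+d'_i\,\varphi(P_i)=\omega(P_i).\tag{9}$$
Bob evaluates the left side on the unerased instances. He recovers $\omega$ by minimum-distance decoding, which succeeds because $62u-2u>a_1+a_2$.

Let ${\rm Tr}:\mathbb F\to\mathbb F_2$ be the trace. For each $l$, Alice outputs ${\rm Tr}\,\chi(P'_l)$ and ${\rm Tr}\,(\chi+\psi)(P'_l)$. Bob outputs $c_l$ and ${\rm Tr}\,\omega(P'_l)$. When decoding succeeds, these are the required OT pairs. For large $n$, their number is at least $\theta_0kn$ with $\theta_0=\gamma/(300qk_0)$.

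**Privacy against the observer.** Condition on the observer's data from Steps 1–3, on the set of instances that are not private, and on their points $\xi_i$. The other points are independent and uniform. On the at most $u$ exceptional instances, the values $\varphi(P_i)$ are uniform and independent of the bits $c_l$, since $2u\le a_1-2u$.

So Bob's only message and his choice bits are jointly uniform and independent of the observer's data. Alice's view thus consists of $A^n$, her own randomness and an independent uniform string. This proves that the first and third quantities in (4) are $o(n)$.

**Privacy against Bob.** Condition on Bob's view of Steps 1–3, on all the $v_i$, and on $\varphi$. Condition also on the set of instances that are not hidden and on their lines. By (9), Alice's last message is a function of $(d',\omega)$.

The function $\omega$ is uniform and independent of $(\psi,d')$, because $\chi$ is. The symbol $d'_i$ is uniform on each hidden instance, and it reveals only $\psi(P_i)$ on the others. Since $28u+u\le a_2-2u$, the values $\psi(P'_l)$ remain independent and uniform. So the bits that Bob did not choose are uniform given his view, and the second quantity in (4) is $o(n)$. ∎

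### D. Proofs of Theorems 6–8

**Finding frames.** Suppose that Alice holds a sequence containing at least $k$ copies of each of two symbols. She selects $k$ copies of each uniformly at random and matches them uniformly at random. She sends Bob the set of matched pairs of positions. Let $o_i$ record which symbol comes first in pair $i$. If the law of her sequence is permutation invariant, then $o^k$ is uniform given the message and the rest of the sequence.

Moreover, a strictly positive channel to Eve ignores its input with some probability $\eta'>0$, independently of everything else. So Eve's two symbols can be generated from a variable that shows Bob's pair with probability $1-\eta'^2$ and is blank otherwise.

**Proof of Theorem 7.** Choose $a,a'$ with $P(\cdot|a)\ne P(\cdot|a')$, and take these two laws as $\Gamma$, with a single state. Let $k=\lfloor d\min\{P(a),P(a')\}/2\rfloor$. For large $d$, the construction above shows that $P^d$ contains a $k$-frame with defect at most $\delta_0/2$. The same holds for $W\times P^d$ under any input law, with the variables of $W$ as side data.

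Every channel $W'$ close enough to $W\times P^d$ satisfies $W'\ge(1-\delta_0/2)(W\times P^d)$ entrywise. So under every input law it contains a $k$-frame with defect at most $\delta_0$, and it has yield $\theta_0k$. Take $d$ so large that $k\ge k_0$ and $\theta_0k\ge\kappa(|\mathcal S||\mathcal T|)$.

Next, $I_P(A;B|Z)>0$. Otherwise $P(a|b)=P(a|z)$ for all $b$ and $z$, by positivity, and $A$ would be independent of $B$. Adding $P^d$ increases $R(p)$ by $d\,I_P(A;B|Z)$ for every $p$. By continuity, $C_{\rm ind}(W')>0$ in a neighborhood, and any strict gap between the two bounds persists there. Theorem 4 and Proposition 1 complete the proof. ∎

**Proof of Theorem 8.** Suppose first that $C_{\rm ind}=0$. Under uniform inputs, the positivity argument just given shows that $A$ and $B$ are independent. So $W(x,y|s,t)=W(x|s)W(y|t)$, and (3) gives $C_{\rm dep}=0$.

Now let $C_{\rm ind}>0$. Let $p_0$ attain $C_{\rm ind}$ and let $p_*$ attain $C_{\rm dep}$. The source induced by $p_0$ is noisy on its support and has $I(A;B)>0$. As in the preceding proof, for some $d$ its $d$-th power has yield $\kappa(|\mathcal S||\mathcal T|)$.

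Apply Theorem 4 to $W^{d+1}$ with the input law $p_0^d\times p_*$, whose width is at most $|\mathcal S||\mathcal T|$. This gives
$$(d+1)\,C_{\rm SK}\ge d\,C_{\rm ind}+C_{\rm dep}.$$
The claim follows with $\lambda=1/(d+1)$. ∎

**Proof of Theorem 6.** We first symmetrize an optimal law. If $p$ is a mixture of laws $p_Q$, then (2) gives
$$R(p)-\mathsf E\,R(p_Q)=I(Q;X,Z|S)+I(Q;Y,Z|T)-I(Q;Z).$$
This is nonnegative when $Q$ is independent of $T$, since then $I(Q;Z)\le I(Q;Z|T)$. The same is true when $Q$ is independent of $S$.

Permuting the coordinates of $S$ alone preserves $R$ and the law of $T$. So we may average an optimal law over these permutations, and then over permutations of $T$. We obtain an optimal $p_*$ under which $S$ and $T$ are independent and uniform given their types $\bar S,\bar T$. Its width is polynomial in $L$, so its cost $\kappa$ is $O(\log^3L)$.

We next show that Alice's type is usually informative. For a single subcarrier, define
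$$F_1(\mu)=I(S;Y|Z'',G)\quad\text{with }S\sim\mu,$$
$$F_2(\mu)=I(T;X|Z',G)\quad\text{with }T\sim\mu,$$
and let $F_1^*,F_2^*$ be their maxima. The assumption on $w_{\rm B}$ and the positivity of the kernels give $F_1^*>0$.

Conditioning on $G$ changes $I(A;B|Z)$ by at most $H(G)$. So i.i.d. inputs give
$$C_{\rm ind}\ge L(F_1^*+F_2^*)-H(G),$$
which is positive for large $L$. Under $p_*$, the triples $(S,Y,Z'')$ and $(T,X,Z')$ are independent given $(G,\bar S,\bar T)$. Conditioning on these variables and bounding entropies coordinatewise gives
$$R(p_*)\le L\,\mathsf E\big[F_1(\bar S)+F_2(\bar T)\big]+O(\log L).$$
Since $R(p_*)\ge C_{\rm ind}$, we get $\mathsf E\,F_1(\bar S)\to F_1^*$. Hence $F_1(\bar S)\ge F_1^*/2$ with probability at least $1/2$, for large $L$.

By compactness there is a $b_0>0$ with the following property. Every $\mu$ with $F_1(\mu)\ge F_1^*/2$ gives mass at least $b_0$ to each of two symbols $s,s'$ such that $w_{\rm B}(\cdot|s,g)\ne w_{\rm B}(\cdot|s',g)$ for some $g$. There are finitely many such pairs. So, for each large $L$, one of them occurs in this way with probability bounded below independently of $L$.

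Group a constant number of channel uses so that, with probability at least $1-\delta_0$, one of them contains at least $b_0L$ copies of both $s$ and $s'$. Alice names the first such use and matches $\lfloor b_0L\rfloor$ pairs in it. This produces a frame with $\Gamma_g(\cdot|0)=w_{\rm B}(\cdot|s,g)$ and $\Gamma_g(\cdot|1)=w_{\rm B}(\cdot|s',g)$. Its side data consists of $T$, $X$, $Z'$, the unmatched coordinates and the other uses in the group.

By Lemma 5, $p_*$ has yield at least $c'L$, with $c'>0$ independent of $L$. For large $L$ this exceeds the cost $O(\log^3L)$. Finally, the channel is noisy with $C_{\rm ind}>0$, so some product law has positive yield, as in the proof of Theorem 8. Theorem 4 gives $C_{\rm SK}\ge R(p_*)=C_{\rm dep}$, and Proposition 1 gives the converse. ∎
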